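# A One-Pass Exact Penalty Algorithm for Recourse-Constrained Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact penalty algorithm is given for convex stochastic programs with expected recourse costs in the constraints. It uses each observation once and stores a fixed number of vectors. The decision set is assumed compact, and the costs Lipschitz with finite third moments. For every feasible problem, the incumbents accumulate only at optimal solutions, with probability 1. If the problem is strictly feasible and has a unique solution and multiplier, the $k$th incumbent solves the sample average problem on all $k$ observations to within $o_p(k^{-1/2})$ in objective and constraints. No smoothness or growth condition is needed. An example shows that the algorithm of Yakowitz can fail in the case left open by her convergence theorem.

## 1. INTRODUCTION

In a recourse-constrained stochastic program, a decision is made before a random vector $\omega$ is observed, and the expected cost of correcting that decision must stay within a budget. We allow several budgets and a recourse term in the objective:

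$$
\text{(P)}\qquad v^*=\min\{cx+E[Q_0(x,\omega)]:\ x\in X,\ E[Q_i(x,\omega)]\le b_i,\ i=1,\dots,m\}.
$$

The following assumptions are made throughout. The set $X\subset R^n$ is nonempty, compact and convex. Each $Q_i(\cdot,\omega)$ is convex on $X$. Its value and a subgradient can be computed, measurably, at any point of $X$, and these subgradients are uniformly bounded. Finally, $E|Q_i(x,\omega)|^3<\infty$ for some, and hence every, $x\in X$. Problem (P) is *strictly feasible* if some $x\in X$ satisfies all $m$ constraints strictly.

Yakowitz [1] studied the case in which $m=1$, $Q_0=0$ and

$$
Q_1(x,\omega)=\min\{qy:Wy=\omega-Tx,\ y\ge0\}=\max\{\pi(\omega-Tx):\pi\in\Pi\},
$$

where $X$ and $\Pi=\{\pi:\pi W\le q\}$ are polytopes. Our assumptions hold there if $E\|\omega\|^3<\infty$. Her algorithm combines an exact penalty with the stochastic decomposition (SD) method of Higle and Sen [2]. Her main theorem assumes strict feasibility. It asserts that accumulation points of the incumbents are almost surely optimal, provided that the incumbent changes infinitely often or the penalty parameter stays away from zero. The remaining case was left open, and no rate was given.

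Sampling methods for (P) fall into two groups. Stochastic approximation methods use each observation once. They attain objective and constraint errors of order $k^{-1/2}$ ([3], [4], [5]), and nearly this order without strict feasibility [6]. The constants in these bounds involve the diameter of $X$ and the size of the subgradients.

Sample average approximation (SAA) stores all observations and solves the resulting deterministic problem. Shapiro [7] identified the limit law of its optimal value. When the solution and multiplier are unique, that law depends only on the multiplier and the covariance of the costs at the solution. Margins that give a prescribed probability of feasibility are also known for stored samples [8].

Cheaper methods are known to reproduce the limit laws of SAA under additional regularity. This holds for stochastic approximation under curvature and smoothness, or partial smoothness, conditions ([9], [10], [11]). It also holds for logarithmically many subgradient passes over the sample when the expected objective is smooth and locally strongly convex [12]. Without such regularity, Hinder and Jiang [13] use shrinking balls to obtain an $o(k^{-1/2})$ objective error, for problems with no expectation constraint.

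In this work the first-order accuracy of SAA, in objective and constraint values, is obtained in one pass with fixed storage. The algorithm converges for every feasible problem, with no exceptional case. Under strict feasibility and uniqueness of the solution and multiplier, its errors equal explicit sample means plus a smaller remainder. For almost every strictly feasible choice of $(c,b)$, the remainder is $O(k^{-2/3}\log^2k)$ with probability 1. These expansions are the main contribution. We know of no earlier one-pass method for (P) that attains them without curvature or smoothness assumptions.

Section 2 describes the method, and Section 3 lists its steps. The main theorem is proved in Section 4. Section 5 treats termination and shows, for one constraint, that the limiting price paid for feasibility is the smallest possible. Section 6 answers the open question of [1] in the negative.

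## 2. DESCRIPTION OF THE METHOD

Put $G_0=cx+Q_0$ and $G_i=Q_i-b_i$ for $i\ge1$. Let $G=(G_0,\dots,G_m)$ and $g(x)=E[G(x,\omega)]$. For $\lambda\in R^m$ and $Y\in R^{m+1}$, write

$$
\ell(\lambda,Y)=Y_0+\sum_i\lambda_iY_i .
$$

Sums over $i$ run from 1 to $m$. Vector inequalities, and the addition of a scalar to a vector, are understood componentwise. A *multiplier* of (P) is a vector $\lambda^*\ge0$ such that $\ell(\lambda^*,g(x))\ge v^*$ on $X$.

For $p=(a,d)\in R^n\times R^m$, let $v(p)$ be the optimal value of (P) with $(c,b)$ replaced by $(c+a,b-d)$. The method works in stages $j=1,2,\dots$. The penalized value in stage $j$ is

$$
v_j(p)=\min_{x\in X}\Big\{g_0(x)+ax+j\sum_i(g_i(x)+d_i)^+\Big\}. \tag{2.1}
$$

This is the saddle value of $\ell(\lambda,g(x))+ax+d\lambda$ on $K_j=X\times[0,j]^m$. Stage $j$ also uses the numbers

$$
\epsilon_j=j^32^{-j/3},\qquad \delta_j=\sqrt{\epsilon_j}.
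$$

The basic operation is a *run* of the stochastic saddle point method (see [14]). A run is specified by a vector $p$, a nonempty compact convex set $K\subseteq K_j$, a length, and a step $\eta$. It starts at the point of least norm in $K$. At the candidate $w_t=(z_t,\lambda_t)$, draw a new independent observation $\omega_t$. Compute $Y_t=G(z_t,\omega_t)$ and subgradients $\beta_{t,i}$ of $G_i(\cdot,\omega_t)$ at $z_t$. Then set

$$
H_t=\Big(\beta_{t,0}+a+\sum_i\lambda_{t,i}\beta_{t,i},\ -(Y_{t,i}+d_i)_{i=1}^m\Big),
$$

$$
w_{t+1}=\operatorname{argmin}\{H_tw+\|w-w_t\|^2/(2\eta):w\in K\}. \tag{2.2}
$$

Thus only the newest cuts are used, together with a quadratic term. Such a term was suggested in [1, Section 7].

A stage begins with short runs, called *probes*. There is one for each $p\in\{0,\pm\delta_je_1,\dots,\pm\delta_je_{n+m}\}$, where the $e_l$ are unit vectors. A probe has domain $K_j$, length $\lceil2^{2j/3}\rceil$ and step $2^{-j/3}$. Let $y^p$ and $\bar Y^p$ be the averages of its $z_t$ and $Y_t$. Its estimate of (2.1) is

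$$
\hat v_j(p)=\bar Y_0^p+ay^p+j\sum_i(\bar Y_i^p+d_i)^+.
$$

Difference quotients of these estimates locate the solutions and multipliers. Define

$$
q_l^\pm=\pm\frac{\hat v_j(\pm\delta_je_l)-\hat v_j(0)}{\delta_j},\qquad r_j=2\delta_j+\max_l|q_l^+-q_l^-|,
$$

$$
C_j=\{w:\|w-q^+\|_\infty\le2r_j\}. \tag{2.3}
$$

The stage ends with a *main run*. It has $p=0$, domain $K_j\cap C_j$, length $2^j$ and step $r_j2^{-j/2}$. If the intersection is empty, $K_j$ is used instead.

The incumbent is a convex combination of $2m+2$ *columns*, each consisting of a point and an estimate of $g$ at that point. One column is $(\bar z,\bar Y)$, the average of $(z_t,Y_t)$ over all main iterations so far, including those of earlier stages. The others are $(y^p,\bar Y^p+2\epsilon_j)$, for the $2m+1$ probes of the current stage with $a=0$. For convex weights $\theta$, let $(x(\theta),Y(\theta))$ be the combined column. The master program is

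$$
(\mathrm M^k)\qquad V_k=\min_\theta\Big\{Y_0(\theta)+j\sum_i(Y_i(\theta)+\kappa_{k,i})^+\Big\}.
$$

It is a linear program of the generalized programming type, which was combined with sampling in [15]. The vector $\kappa_k\ge0$ is an optional safety margin computed from the observations. We require only that, with probability 1,

$$
\|\kappa_k\|=O(h_k),\qquad h_k=\sqrt{2k^{-1}\log\log k}\quad(k\ge3).
$$

## 3. THE ONE-PASS EXACT PENALTY ALGORITHM

The counter $k$ records all observations drawn, including those used by probes.

**Algorithm.** One-Pass Exact Penalty Method

**Step 0.** (Initialize) Choose any incumbent in $X$, and set $j\leftarrow1$.

**Step 1.** (Probe) Perform the $2(n+m)+1$ probes. Meanwhile, $x_k$, $V_k$ and $\kappa_k$ keep their previous values.

**Step 2.** (Localize) Determine $r_j$ and $C_j$ from (2.3), and start the main run.

**Step 3.** (Solve subproblems) Perform one iteration (2.2), and update $(\bar z,\bar Y)$.

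**Step 4.** (Update incumbent) Solve $(\mathrm M^k)$, breaking ties by any measurable rule, and set $x_k\leftarrow x(\theta)$. If the main run is unfinished, return to Step 3.

**Step 5.** (Update penalty) Set $j\leftarrow j+1$ and return to Step 1.

Each observation is used for one evaluation of each recourse function and is then discarded. Apart from the problem data and solver workspace, $O((m+1)(n+m))$ numbers are stored. No Lipschitz constant or multiplier bound has to be known. In the model of [1], each iteration solves one second-stage linear program, and the master has four columns.

## 4. CONVERGENCE ANALYSIS

We first show that the probes are accurate and that $C_j$ contains the solutions and multipliers. The optimization error of a main run is then proportional to the size of $C_j$. Finally, the master corrects the remaining budget error at the price given by the multiplier.

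Constants in almost sure $O(\cdot)$ bounds may depend on the sample path, but not on the stage or iteration. Put

$$
\xi_t(x)=G(x,\omega_t)-g(x),\qquad A_t=1+\max_{x\in X}\|G(x,\omega_t)\|.
$$

The $A_t$ are independent and identically distributed, with finite third moment. The main iterations and the probe iterations form two deterministic subsequences, and the run lengths in each grow geometrically. Applying the strong law to each subsequence gives, almost surely,

$$
\sum A_t^2=O(N)\quad\text{over any run of length }N. \tag{4.1}
$$

For $w\in K$, nonexpansiveness of the projection in (2.2) gives

$$
2\eta H_t(w_t-w)\le\|w_t-w\|^2-\|w_{t+1}-w\|^2+\eta^2\|H_t\|^2.
$$

Sum this inequality and use convexity in $x$ and linearity in $\lambda$. For every initial segment of a run and every $(x,\lambda)\in K$, we obtain

$$
\sum_t\big[\ell(\lambda,Y_t)+az_t+d\lambda\big]\le\sum_t\big[\ell(\lambda_t,G(x,\omega_t))+ax+d\lambda_t\big]+\frac{(\operatorname{diam}K)^2}{2\eta}+\frac\eta2\sum_t\|H_t\|^2. \tag{4.2}
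$$

Here $\|H_t\|=O(A_t+\|\lambda_t\|)$.

**Lemma 4.1.** Consider in each stage the main run, or the probe in a fixed direction, and let $N_j$ be its length. Let $\zeta_t$ be martingale differences with $|\zeta_t|\le CA_t$, where $C$ is deterministic. Let $M_j$ be the largest absolute partial sum of the $\zeta_t$ within that run. Then $E[M_j]=O(\sqrt{N_j})$, and $M_j=O(\sqrt{N_j\log j})$ with probability 1.

**Proof.** The first bound follows from Doob's $L^2$ inequality. For the second we use a standard self-normalization argument (see [16]).

There is a constant $C_0$ such that $e^{y-y^2/2}\le1+y+C_0|y|^3$ for all real $y$. This follows from Taylor's formula for $|y|\le1$ and from boundedness of the left side otherwise. Hence there is a constant $C_1$ such that, for every $\gamma>0$ and either sign,

$$
\exp\sum_t\big(\pm\gamma\zeta_t-\gamma^2\zeta_t^2/2-C_1\gamma^3\big)
$$

is a nonnegative supermartingale starting at 1. Its maximal inequality gives, with probability at least $1-2j^{-2}$,

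$$
M_j\le\frac{2\log j}{\gamma}+\frac\gamma2\sum_t\zeta_t^2+C_1\gamma^2N_j .
$$

Take $\gamma=\sqrt{(\log j)/N_j}$, and apply (4.1) and the Borel–Cantelli lemma. ∎

**Lemma 4.2.** With probability 1, for all large $j$, every probe satisfies

$$
g(y^p)\le\bar Y^p+\epsilon_j,\qquad |\hat v_j(p)-v_j(p)|\le\epsilon_j .
$$

**Proof.** Apply Lemma 4.1 to the components of $\xi_t(z_t)$. By convexity,

$$
g(y^p)\le\bar Y^p+O(2^{-j/3}\sqrt{\log j}).
$$

This proves the first claim. It also gives $\hat v_j(p)\ge v_j(p)-O(j2^{-j/3}\sqrt{\log j})$.

Let $x$ be a deterministic minimizer in (2.1). Then

$$
\ell(\lambda_t,G(x,\omega_t))+ax+d\lambda_t\le v_j(p)+\ell(\lambda_t,\xi_t(x)).
$$

Lemma 4.1 applies to $\ell(\lambda_t,\xi_t(x))/j$. The last two terms of (4.2) are $O(j^22^{j/3})$, by (4.1). Divide (4.2) by the length of the probe and maximize over $\lambda\in[0,j]^m$. This gives $\hat v_j(p)\le v_j(p)+O(j^22^{-j/3})$. All the errors are $o(\epsilon_j)$. ∎

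When (P) is strictly feasible, $v$ is finite near 0. For small $\delta>0$, define

$$
\Delta(\delta)=\delta+\max_l\frac{|v(\delta e_l)+v(-\delta e_l)-2v^*|}{\delta}.
$$

Write $\Delta_j=\Delta(\delta_j)$ for large $j$, and put $\Delta_j=1$ for the finitely many other $j$.

**Lemma 4.3.** Suppose (P) is strictly feasible. Let $w^*=(x^*,\lambda^*)$ consist of a solution and a multiplier.

(a) There is an integer $\rho\ge\|\lambda^*\|_\infty$ such that $v_j=v$ on a fixed neighborhood of 0 for all $j\ge\rho$.

(b) With probability 1, $\|w^*-q^+\|_\infty\le r_j\le6\Delta_j$ for all large $j$.

(c) The function $\Delta$ is nondecreasing. It tends to 0 as $\delta\downarrow0$ if and only if the solution and multiplier are unique.

(d) For Lebesgue almost every $(c,b)$ for which (P) is strictly feasible, $\Delta(\delta)=O(\delta)$.

**Proof.** Choose $x'\in X$ and $\gamma>0$ with $g_i(x')\le-2\gamma$ for $i\ge1$. For $\|p\|\le\gamma$ the perturbed problem is strictly feasible, so it has a multiplier. Every such multiplier $\lambda$ satisfies

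$$
\gamma\sum_i\lambda_i\le g_0(x')+ax'-v(p).
$$

The right side is uniformly bounded, so all these multipliers lie in some $[0,\rho]^m$. For $j\ge\rho$,

$$
v(p)\le\min_{x\in X}\{\ell(\lambda,g(x))+ax+d\lambda\}\le v_j(p)\le v(p).
$$

This proves (a).

Feasibility of $x^*$ and the definition of $\lambda^*$ give

$$
v(a,0)\le v^*+ax^*,\qquad v(0,d)\ge v^*+d\lambda^*. \tag{4.3}
$$

Thus $w_l^*$ lies between the two quotients $\pm(v(\pm\delta e_l)-v^*)/\delta$. For $\delta=\delta_j$ and large $j$, part (a) and Lemma 4.2 show that these differ from $q_l^\pm$ by at most $2\epsilon_j/\delta_j=2\delta_j$. This proves (b).

Along each coordinate, $v$ is concave or convex, so the gap between the two quotients is nondecreasing in $\delta$. If all gaps tend to zero, they determine $w^*$ uniquely. Conversely, the solutions are exactly the supergradients of $v(\cdot,0)$ at 0, and the multipliers are exactly the subgradients of $v(0,\cdot)$ at 0. A convex function that is finite near a point and has a single subgradient there is differentiable there. These facts [17, Theorems 23.5, 29.1 and 25.1] prove (c).

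The pairs $(c,b)$ that give strict feasibility form an open convex set. By (a), the optimal value is continuous on it. On each coordinate line its right derivative is monotone, and hence differentiable almost everywhere. At each such point the second difference along that line is $O(\delta^2)$. The set where this bound fails is Borel, by continuity. Fubini's theorem, applied to each coordinate, proves (d). ∎

Suppose now that (P) is strictly feasible, and fix $w^*$. Let $I_j$ be the indicator of $w^*\in K_j\cap C_j$. Both $I_j$ and $r_j$ are determined before the main run of stage $j$. If $I_j=1$, that run has $\|w_t-w^*\|_\infty\le4r_j$. Lemma 4.1 therefore applies to each component of

$$
\xi_t(x^*),\qquad \frac{I_j}{r_j}\big(\xi_t(z_t)-\xi_t(x^*)\big),\qquad \frac{I_j}{r_j}\sum_i(\lambda_{t,i}-\lambda_i^*)\xi_{t,i}(x^*). \tag{4.4}
$$

Let $S_j$ be $2^{j/2}$ plus the sum of the corresponding maxima $M_j$. Then

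$$
E[S_j]=O(2^{j/2}),\qquad S_j=O(2^{j/2}\sqrt{\log j})\quad\text{almost surely}. \tag{4.5}
$$

Define

$$
D_j=2^{-j}\sum_{l\le j}S_l,\qquad R_j=2^{-j}\sum_{l\le j}\Delta_lS_l .
$$

The $\Delta_j$ are positive and eventually nonincreasing. Hence $\Delta_jD_j=O(R_j)$ and $R_j=O(D_j)$. Also $D_j=o(\epsilon_j)$ almost surely.

**Lemma 4.4.** Suppose (P) is strictly feasible. At a main iteration of stage $j$, let $\tilde Z$ be the average of $\xi_t(x^*)$ over all main iterations so far. With probability 1, $\tilde Z=O(D_j)$ and

$$
g(\bar z)\le\bar Y-\tilde Z+O(R_j), \tag{4.6}
$$

$$
\ell(\lambda^*,\bar Y)=v^*+\ell(\lambda^*,\tilde Z)+O(R_j), \tag{4.7}
$$

$$
\bar Y_i^+=O(D_j)\ \text{ for } i\ge1,\qquad |\bar Y_i|=O(D_j)\ \text{ if }\lambda_i^*>0. \tag{4.8}
$$

**Proof.** By Lemma 4.3, $I_j=1$ for large $j$, and the $r_j$ are bounded. Consider an initial segment of the main run of such a stage. The second expression in (4.4) gives

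$$
\sum_tY_t=\sum_tg(z_t)+\sum_t\xi_t(x^*)+O(r_jS_j). \tag{4.9}
$$

Since $\ell(\lambda^*,g(z_t))\ge v^*$, it follows that

$$
\sum_t\ell(\lambda^*,Y_t)\ge\sum_t\big[v^*+\ell(\lambda^*,\xi_t(x^*))\big]-O(r_jS_j). \tag{4.10}
$$

Next take $x=x^*$ in (4.2). The $\lambda_t$ are bounded and the domain has diameter $O(r_j)$, so the last two terms are $O(r_j2^{j/2})$. Also $\ell(\lambda_t,g(x^*))\le v^*$. Using the third expression in (4.4), we obtain

$$
\sum_t\ell(\lambda,Y_t)\le\sum_t\big[v^*+\ell(\lambda^*,\xi_t(x^*))\big]+O(r_jS_j) \tag{4.11}
$$

uniformly for $(x^*,\lambda)\in K_j\cap C_j$.

Subtract (4.10) from (4.11). For large $j$, Lemma 4.3 permits the choice $\lambda=\lambda^*+\min\{r_j,1\}e_i$, which gives $\sum_tY_{t,i}\le O(S_j)$. If $\lambda_i^*>0$, the choice $\lambda=\lambda^*-\min\{r_j,\lambda_i^*\}e_i$ gives $\sum_tY_{t,i}\ge-O(S_j)$.

Now add over the stages, use $r_l=O(\Delta_l)$, and divide by the number of main iterations, which is at least $2^j-1$. The finitely many exceptional stages contribute $O(2^{-j})=O(R_j)$. Convexity and (4.9) give (4.6). Inequalities (4.10) and (4.11), with $\lambda=\lambda^*$, give (4.7). The preceding paragraph gives (4.8), and the first expression in (4.4) bounds $\tilde Z$. ∎

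The main result can now be proved. It is stated in terms of the sampling error at $x^*$ over all $k$ observations,

$$
Z_k=\frac1k\sum_{t=1}^k\big(G(x^*,\omega_t)-g(x^*)\big).
$$

We call the margins *small* if $\|\kappa_k\|=O(k^{-1/2})$ almost surely. This includes $\kappa_k=0$.

**Theorem 4.1.** Under the standing assumptions of Section 1, the algorithm has the following properties.

(a) If (P) is feasible, then with probability 1 every accumulation point of $\{x_k\}$ solves (P).

(b) If (P) is strictly feasible, then $|g_0(x_k)-v^*|+\sum_ig_i(x_k)^+$ is $O(h_k)$ with probability 1. For small margins it is $O_p(k^{-1/2})$.

(c) Suppose (P) is strictly feasible and has a unique solution $x^*$ and multiplier $\lambda^*$. Then there are random variables $\varrho_k\ge0$ such that

$$
\Big|g_0(x_k)-v^*-\sum_i\lambda_i^*(Z_{k,i}+\kappa_{k,i})\Big|\le\varrho_k, \tag{4.12}
$$

$$
g_i(x_k)+Z_{k,i}+\kappa_{k,i}\le\varrho_k\qquad(i\ge1), \tag{4.13}
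$$

$$
|g_i(x_k)+Z_{k,i}+\kappa_{k,i}|\le\varrho_k\qquad(\lambda_i^*>0), \tag{4.14}
$$

$$
|V_k-g_0(x_k)-Z_{k,0}|\le\varrho_k . \tag{4.15}
$$

Here $\varrho_k=o(h_k)$ with probability 1, and $\varrho_k=o_p(k^{-1/2})$ for small margins.

(d) Fix all data other than $(c,b)$. For Lebesgue almost every $(c,b)$ for which (P) is strictly feasible, the hypotheses of (c) hold, and $\varrho_k=O(k^{-2/3}\log^2k)$ with probability 1.

**Proof.** Let $j$ be the stage of the latest main iteration. Then $k/2^j$ is bounded above and away from zero, and $\kappa=\kappa_k$ is $o(\epsilon_j)$. We work on the probability 1 event of the lemmas, with $j$ large.

For (a), Lemma 4.1 and convexity give $g(\bar z)\le\bar Y+\epsilon_j$. Together with Lemma 4.2, this yields $g(x(\theta))\le Y(\theta)+\epsilon_j$ for every $\theta$. Compare the optimal weights with the column of the probe $p=0$:

$$
g_0(x_k)+j\sum_ig_i(x_k)^+\le V_k+O(j\epsilon_j)\le v_j(0)+O(j\epsilon_j)\le v^*+o(1).
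$$

Since $g_0$ is bounded, the violations tend to zero, and $\limsup g_0(x_k)\le v^*$. This proves (a).

Assume strict feasibility from now on, and put $R=R_j+\Delta_j\|\kappa\|$.

*The probe columns.* Let $p=(0,d)$ with $d=\pm\delta_je_l$. Lemmas 4.2 and 4.3(a) give

$$
\bar Y_0^p+j\sum_i(\bar Y_i^p+d_i)^+\le v(p)+\epsilon_j,
$$

$$
\bar Y_0^p+\rho\sum_i(\bar Y_i^p+d_i)^+\ge v_\rho(p)-O(\epsilon_j)=v(p)-O(\epsilon_j).
$$

Subtraction shows that the positive parts are $O(\epsilon_j)$. By (4.3) at $-d$ and the definition of $\Delta_j$, we have $v(p)\le v^*+d\lambda^*+\delta_j\Delta_j$. Since $\epsilon_j\le\delta_j\Delta_j$, the estimate $Y^p=\bar Y^p+2\epsilon_j$ satisfies

$$
Y_i^p\le-d_i+O(\epsilon_j)\quad(i\ge1),\qquad Y_0^p\le v^*+d\lambda^*+O(\delta_j\Delta_j). \tag{4.16}
$$

*An upper bound for the master.* Put $u_i=\bar Y_i+\kappa_i$ if $\lambda_i^*>0$, and $u_i=\bar Y_i^++\kappa_i$ otherwise. By (4.8),

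$$
u-\kappa=O(D_j),\qquad U:=\|u\|_1=O(D_j+\|\kappa\|).
$$

Let $u'=u+B\delta_jU$, where the constant $B$ is chosen below. For fixed $B$ and large $j$, we have $\|u'\|_1\le2U$.

For each $i$ with $u_i'\ne0$, give weight $|u_i'|/\delta_j$ to the probe with $d=\operatorname{sign}(u_i')\delta_je_i$. The weighted sum of these vectors $d$ is $u'$. The total weight $\Theta$ is at most $2U/\delta_j$, which tends to zero. Give the remaining weight to $(\bar z,\bar Y)$. By (4.16),

$$
Y_i(\theta)+\kappa_i\le(1-\Theta)(u_i-\kappa_i)+\kappa_i-u_i'+O(\Theta\epsilon_j)\le-B\delta_jU+O(\delta_jU).
$$

The last implied constant does not depend on $B$. Choose $B$ larger than it, so that every penalty term vanishes.

By (4.7) and (4.8), $\bar Y_0=v^*+O(D_j)$. Moreover, $\Theta D_j=O(\delta_jU)$. Hence

$$
\begin{aligned}
V_k&\le(1-\Theta)\bar Y_0+\Theta v^*+\lambda^*u'+O(\Theta\delta_j\Delta_j)\\
&=\ell(\lambda^*,\bar Y)+\lambda^*\kappa+O(\Delta_jU)\\
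&=v^*+\ell(\lambda^*,\tilde Z)+\lambda^*\kappa+O(R).
\end{aligned}\tag{4.17}
$$

*The optimal weights.* Eventually $\|\tilde Z\|_\infty\le\epsilon_j$. Lemma 4.2 then gives $g(y^p)\le\bar Y^p+2\epsilon_j-\tilde Z$ for every probe column. Let $\theta$ now solve $(\mathrm M^k)$, and put

$$
\chi=Y(\theta)-\tilde Z-g(x_k),\qquad \phi_i=Y_i(\theta)+\kappa_i .
$$

Convexity and (4.6) give $\chi\ge-O(R)$. By these definitions,

$$
V_k-v^*-\ell(\lambda^*,\tilde Z)-\lambda^*\kappa=\big[\ell(\lambda^*,g(x_k))-v^*\big]+\chi_0+\sum_i\lambda_i^*\chi_i+\sum_i\big(j\phi_i^+-\lambda_i^*\phi_i\big).
$$

For $j\ge\rho+1$, every term on the right is at least $-O(R)$. Their sum is at most $O(R)$, by (4.17). Each term is therefore $O(R)$. In particular, $\phi_i^+=O(R)$ for all $i\ge1$, and both $\phi_i$ and $\chi_i$ are $O(R)$ when $\lambda_i^*>0$.

The identity $g_i(x_k)+\tilde Z_i+\kappa_i=\phi_i-\chi_i$ now gives (4.13) and (4.14), with $\tilde Z$ in place of $Z_k$ and remainder $O(R)$. Combining (4.14) with $\ell(\lambda^*,g(x_k))=v^*+O(R)$ gives (4.12) in the same form. The displayed identity then gives (4.15).

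*The remainder.* Only $O(k^{2/3})$ of the first $k$ observations belong to probes. Lemma 4.1 therefore gives

$$
Z_k-\tilde Z=O(2^{-2j/3}\sqrt{\log j}).
$$

This is $O(R_j)$, because $R_j\ge\delta_j2^{-j/2}=j^{3/2}2^{-2j/3}$. Thus (4.12)–(4.15) hold for every strictly feasible problem with

$$
\varrho_k=O(R_j+\Delta_j\|\kappa_k\|).
$$

The $\Delta_j$ are bounded, so (4.5) proves (b). Under uniqueness, the deterministic sequence $\Delta_j$ tends to zero. Then (4.5) gives $E[R_j]=o(2^{-j/2})$ and $R_j=o(2^{-j/2}\sqrt{\log j})$ almost surely, which proves (c). Finally, if $\Delta(\delta)=O(\delta)$, then

$$
\varrho_k=O(j^{3/2}2^{-2j/3}\sqrt{\log j}).
$$

Parts (c) and (d) of Lemma 4.3 now prove (d). ∎

Let $\hat g_k(x)=k^{-1}\sum_{t\le k}G(x,\omega_t)$. The SAA problem is (P) with $\hat g_k$ in place of $g$. Denote its optimal value by $v_k^{\rm SAA}$. The algorithm never forms this problem, but it solves it to first order.

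**Corollary 4.1.** Under the hypotheses of Theorem 4.1(c), with $\kappa_k=0$,

$$
\big(\hat g_{k,0}(x_k)-v_k^{\rm SAA}\big)^++\sum_i\hat g_{k,i}(x_k)^+=o_p(k^{-1/2}).
$$

**Proof.** A square integrable family that is uniformly Lipschitz in a bounded finite-dimensional parameter is a Donsker class. Consequently,

$$
\hat g_k(y_k)=g(y_k)+Z_k+o_p(k^{-1/2})
$$

whenever $y_k\in X$ and $y_k\to x^*$ in probability [18, Example 19.7 and Lemma 19.24].

Taking $y_k=x_k$ and using Theorem 4.1 bounds the constraint terms. It also gives $\hat g_{k,0}(x_k)=v^*+\ell(\lambda^*,Z_k)+o_p(k^{-1/2})$.

Almost surely $\hat g_k\to g$ uniformly, and $x^*$ is a limit of strictly feasible points. Hence SAA solutions $\hat x_k$ exist for large $k$ and converge to $x^*$. Taking $y_k=\hat x_k$ gives

$$
v_k^{\rm SAA}\ge\ell(\lambda^*,\hat g_k(\hat x_k))\ge v^*+\ell(\lambda^*,Z_k)+o_p(k^{-1/2}).\qquad∎
$$

## 5. TERMINATION CRITERIA

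The termination tests of [1] are heuristic, and several runs reported there ended at infeasible points. Theorem 4.1 gives asymptotic guarantees for termination at a prescribed iteration $k$. The hypotheses of its part (c) are assumed throughout this section.

Let $s_i$ be the standard deviation of $G_i(x^*,\omega)$. Let $\hat s_i$ be the running sample standard deviation of $Y_{t,i}$ over the main iterations. The candidates in these iterations converge to $x^*$, by Lemma 4.3. The Lipschitz property and the strong law therefore give $\hat s_i\to s_i$ almost surely. Let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$ for $0<\alpha\le1/2$.

**Corollary 5.1.**

(a) Let $\kappa_{k,i}=z_\alpha\hat s_i/\sqrt k$ at main iterations. Then $P(g_i(x_k)\le0)\to1-\alpha$ for every $i$ with $\lambda_i^*s_i>0$.

(b) Let $\kappa_{k,i}=(\hat s_i+\gamma)h_k$ at main iterations, where $\gamma>0$. With probability 1, all but finitely many incumbents are feasible, and

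$$
\limsup_{k\to\infty}\frac{g_0(x_k)-v^*}{h_k}=\sum_i\lambda_i^*(s_i+\gamma)+\Big(\operatorname{Var}\sum_i\lambda_i^*G_i(x^*,\omega)\Big)^{1/2}.
$$

**Proof.** For (a), apply the central limit theorem in (4.14). For (b), apply the Hartman–Wintner law of the iterated logarithm in (4.13) and (4.12). ∎

For a single constraint, the cost of the margin in (a) cannot be reduced, even by storing all observations. To state this, we must exclude procedures that simply guess the distribution.

For bounded measurable $\psi$ with $E[\psi(\omega)]=0$ and large $k$, let $P_k^\psi$ have density $1+\psi/\sqrt k$ with respect to the law of $\omega$. A *procedure* is a sequence of possibly randomized functions $\tilde x_k\in X$ of $k$ observations. It has *level $\alpha$* if the following holds for every such $\psi$: when the observations have law $P_k^\psi$, the probability that $\tilde x_k$ is feasible for that law has lower limit at least $1-\alpha$.

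**Theorem 5.1.** Under the hypotheses of Theorem 4.1(c), let $m=1$ and $\lambda^*s_1>0$. The algorithm with the margin of Corollary 5.1(a) has level $\alpha$. For every procedure of level $\alpha$ and every $y>0$,

$$
\liminf_{k\to\infty}P\big(\sqrt k\,(g_0(\tilde x_k)-v^*)\ge y\big)\ge\Phi\Big(z_\alpha-\frac y{\lambda^*s_1}\Big)=\lim_{k\to\infty}P\big(\sqrt k\,(g_0(x_k)-v^*)\ge y\big).
$$

**Proof.** The equality follows from (4.12). For the other claims we use Le Cam's method of local alternatives. Put $\tau^2=E[\psi^2]$ and $\Gamma(x)=E[\psi(\omega)G_1(x,\omega)]$. Under $P_k^\psi$ the constraint function is $g_1+\Gamma/\sqrt k$. Under the original law, the log likelihood ratio of the sample is

$$
k^{-1/2}\sum_{t\le k}\psi(\omega_t)-\tau^2/2+o_p(1).
$$

The two sequences of laws are therefore mutually contiguous. By Le Cam's third lemma [18, Chapter 6], $\sqrt kZ_{k,1}$ is asymptotically $N(\Gamma(x^*),s_1^2)$ under $P_k^\psi$. By contiguity and (4.14), $\sqrt kg_1(x_k)+\Gamma(x_k)$ is then asymptotically $N(-z_\alpha s_1,s_1^2)$. Thus the algorithm has level $\alpha$.

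Now choose $\psi$ with $\lambda^*\Gamma(x^*)>y$. We claim that, for large $k$, every point feasible for $P_k^\psi$ has $g_0\ge v^*+y/\sqrt k$. Otherwise, there are points $x_k'$ violating this along a subsequence. They converge to $x^*$ by uniqueness, and

$$
y>\sqrt k\,(g_0(x_k')-v^*)\ge-\lambda^*\sqrt k\,g_1(x_k')\ge\lambda^*\Gamma(x_k')\longrightarrow\lambda^*\Gamma(x^*),
$$

a contradiction.

The event $\{\sqrt k(g_0(\tilde x_k)-v^*)\ge y\}$ thus has probability at least $1-\alpha-o(1)$ under $P_k^\psi$. The log likelihood ratio is asymptotically $N(-\tau^2/2,\tau^2)$ under the original law and $N(\tau^2/2,\tau^2)$ under $P_k^\psi$. By the Neyman–Pearson lemma, the event has probability at least $\Phi(z_\alpha-\tau)-o(1)$ under the original law.

Finally, by truncating, centering and scaling $G_1(x^*,\cdot)$, we can choose $\psi$ with $\lambda^*\Gamma(x^*)>y$ and $\tau$ arbitrarily close to $y/(\lambda^*s_1)$. ∎

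## 6. THE OPEN CASE OF THE SD EXACT PENALTY ALGORITHM

We now show that the exceptional case in [1, Theorem 4.1] cannot be removed for the original algorithm. This section uses the notation of [1], with $Q=Q_1$.

That algorithm has parameters $\sigma_0\ge1$, $\mu\in(0,1)$ and a positive integer $\tau$. The point $x_0=z_1$ minimizes $\sigma_0cx+(Q(x,E[\omega])-b)^+$ on $X$. Iteration $k$ proceeds as follows.

1. An optimal dual vertex at $(z_k,\omega_k)$ is added to a stored set.
2. A new cut $k^{-1}\sum_{t\le k}\pi_t(\omega_t-Tx)-b$ is formed, where each $\pi_t$ is a best stored vertex at $(z_k,\omega_t)$.
3. Each older cut receives a term for $\omega_k$. We allow this term to use either the vertex just found or a best stored vertex at the point where the cut was formed. The incumbent's cut is rebuilt at the incumbent at least every $\tau$ iterations.
4. Let $\eta_k$ be the maximum of zero and the cuts. The parameter $\sigma_k$ equals $\sigma_{k-1}k/(k+1)$ if $\eta_k$ is positive at $z_k$ or $x_{k-1}$, and equals $\sigma_{k-1}$ otherwise. With $P_k=\sigma_kcx+\eta_k$, the candidate $z_k$ becomes the incumbent if and only if
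$$
P_k(z_k)-P_k(x_{k-1})<\mu\big(P_{k-1}(z_k)-P_{k-1}(x_{k-1})\big). \tag{6.1}
$$
5. The new cut, the incumbent's cut, and the cuts with a positive multiplier in the previous master are retained. Any other cut is retained only if it agrees with the incumbent's cut at the incumbent. The next candidate minimizes $P_k$ formed from the retained cuts.

The cut formed at $z_1=x_0$ serves as the first incumbent cut. We assume that equal observations receive equal vertices when a cut is formed or rebuilt. This holds for any fixed rule for breaking ties among stored vertices.

**Theorem 6.1.** For all $\sigma_0,\mu,\tau$, there is a strictly feasible problem of the class in [1], with two scenarios and a unique solution and multiplier, on which the algorithm just described fails. On every sample path, the incumbent remains at an infeasible point and $\sigma_k\to0$. This holds whichever optimal primal and dual solutions are returned for the master programs.

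**Proof.** Let $M=\tau+5$. The decision is $x=(s,r,y)$, where $s,r\in[0,3]$ and $y$ lies in the unit simplex of $R^M$. Let $\bar y$ be the center of the simplex. Choose $c$ so that $\sigma_0cx=(s+r)/4$, and put $b=2$. Let $\nu=\pm1$ with equal probabilities, and define

$$
Q(x,\omega)-b=\nu/2+\max\{f_1,\dots,f_M,f_+,f_-\},
$$

$$
f_i=3My_i-1-s,\qquad f_\pm=s-r-3\pm2\nu .
$$

This has the required form, with fixed $T$ and with $\Pi$ the unit simplex of $R^{M+2}$. Indeed, take $W=[\mathbf 1,-\mathbf 1,-I]$ and $q=(1,-1,0)$. Each dual vertex selects one of the displayed pieces, and $Q\ge0$. Call $f_1,\dots,f_M$ the *numbered* pieces and $f_\pm$ the *signed* pieces.

The expected constraint is

$$
\max\{3M\max_iy_i-1-s,\ s-r-1\}\le0 .
$$

The point $(3,3,\bar y)$ is strictly feasible. If $b$ is increased by $t$, with $|t|$ small, the unique solution is $(2-t,1-2t,\bar y)$. The optimal value is linear in $t$, so the multiplier is unique.

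In the initial problem, $\nu$ is replaced by 0, and the signed pieces are nonpositive. The objective is then $(s+r)/4+(3M\max_iy_i-1-s)^+$. Its unique minimizer is $x_0=(2,0,\bar y)$, which violates the true constraint by 1.

At $x_0$, every numbered piece equals 0 and the larger signed piece equals 1. At any point with $s=r=0$, the signed pieces are at most $-1$ and the largest numbered piece is at least 2.

We prove the following by induction. After iteration $k$, the incumbent is $x_0$, and only its cut and the newest cut remain. Moreover, every master solution has $s=r=0$, and all cut multipliers vanish.

The assertions about the incumbent and the retained cuts are clear for $k=1$. Let $k\ge2$, and let $\bar\nu$ be the sample mean of $\nu$. Since $z_k$ has $s=r=0$, the subproblem finds a largest numbered piece. Hence $P_k(z_k)\ge2+\bar\nu/2$. Every cut is a minorant of the sample average of $Q-b$, so $P_k(x_0)\le3/2+\bar\nu/2$. The left side of (6.1) is therefore positive. The right side is nonpositive, and the candidate is rejected.

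Under either updating rule, every cut other than the incumbent's consists of numbered pieces. Its value at $x_0$ is thus $\bar\nu/2$. In the incumbent's cut, the piece used for $\omega_1$ equals 1 at $x_0$. Every later piece is nonnegative there, because it is either numbered or best in a set containing a numbered piece. The incumbent's cut therefore exceeds $\bar\nu/2$ at $x_0$. Since the previous multipliers vanish, only the incumbent's cut and the new cut are retained.

It remains to solve the master, for any $k\ge1$. There are two scenarios, so the new cut uses at most two numbered pieces and the incumbent's cut uses at most $\tau+2$. Some $f_i$ is used by neither. At $(0,0,e_i)$, every piece in use is at most $-1$, so each retained cut is at most $-1/2$. The master thus has value 0, and all its solutions have $s=r=0$. The cuts are slack at one optimal solution. By complementary slackness, their multipliers vanish in every dual solution. This completes the induction.

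Finally, $\eta_k(z_k)>0$ for every $k$, so $\sigma_k=\sigma_0/(k+1)\to0$. ∎

This problem satisfies the hypotheses of Theorem 4.1(c), so the algorithm of Section 3 solves it with the accuracy stated there.

## 7. CONCLUSIONS AND EXTENSIONS

The case left open in [1] contains actual failures of the original algorithm. Under the standing assumptions, the algorithm given here converges for every feasible problem, and it stores neither observations nor dual vertices. For strictly feasible problems with a unique solution and multiplier, its optimization error is of smaller order than $k^{-1/2}$ in probability, provided the margins are small. The analysis also covers several recourse constraints together with a recourse objective, an extension proposed in [1, Section 7].

The results are asymptotic for a fixed problem. The schedules were chosen to simplify the proofs, and the method has not been tested computationally. The agreement with SAA concerns objective and constraint values; no limit law for $x_k$ itself is claimed. Without uniqueness, only the rates of Theorem 4.1(b) are obtained. Whether a one-pass method with fixed storage can reproduce the non-Gaussian limits of SAA in that case is not settled here.
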